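# Noise of Order 1/n Destabilizes Iterated Gradient Ascent in Gaussian Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Riley, Bowling, and Blum proved that if two players use continuous-time Iterated Gradient Ascent (IGA) and remain completely mixed, then their average strategies approach a Nash equilibrium. The argument works whenever the players' supports stop changing. We determine how far from zero-sum it can be carried in a large random game. Take an $n\times n$ zero-sum game with independent standard Gaussian payoffs, and add independent Gaussian noise of standard deviation $\varepsilon$ to each payoff of each player. We prove that, uniformly for bounded $\varepsilon$, some equilibrium is Lyapunov stable under IGA with probability $\exp(-\varepsilon^2n^2/16)+o(1)$. When none is stable, almost every orbit starting in any given face changes its supports. We also show that the equilibrium is unique with high probability if $\varepsilon=o(n^{-1/2})$.

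## 1 Introduction

Gradient ascent is one of the simplest ways to learn in a repeated game. Singh, Kearns, and Mansour (2000) showed that in $2\times2$ games its average rewards converge to those of a Nash equilibrium. Zinkevich, Riley, Bowling, and Blum (n.d.) extended the algorithm to $n$ actions. Their Theorem 2 says that in two-player self-play the average strategies approach equilibrium, provided that both players stay completely mixed. They view this situation as very general, and as evidence for convergence in all games.

The natural improvement of that theorem allows the players to settle on any fixed sets of actions. The proof survives, and the improved theorem applies near the equilibrium of almost every zero-sum game. We show that in Gaussian games it withstands perturbations of order $1/n$ and no more, and we find the exact law of the transition. We do not claim that the averages fail to converge along orbits whose supports keep changing.

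The rest of this section gives the definitions.

### 1.1 Iterated Gradient Ascent

In an $n\times n$ game $(A,B)$, mixed strategies $x,y$ earn the rewards $x^\top Ay$ and $x^\top By$. IGA moves each strategy along its gradient, projected so as to stay in the simplex. For the row player,

$$\dot x=Ay+r-s\mathbf 1,\qquad r\ge0,\qquad r_ix_i=0, \tag{1}$$

where $s(t)$ is a scalar. The column player does the same with $B^\top x$. Forward orbits exist, are unique, and have bounded speed (Dupuis & Nagurney, 1993). For almost every $t$, $s(t)$ is the mean of $(Ay)_i$ over the support of $x(t)$.

**Definition 1** *A Nash equilibrium is stable if for every neighborhood of it, all IGA orbits that start sufficiently close to it remain in that neighborhood.*

The *face* $(I,J)$ is the set of profiles with supports exactly $I$ and $J$. If $|I|=|J|=k$, put $d=k-1$ and $e=\mathbf 1/\sqrt k$. Let the columns of $U$ be an orthonormal basis of $e^\perp\subset\mathbb R^k$, and define the $d\times d$ matrices

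$$X=U^\top A_{IJ}U,\qquad Z=-U^\top B_{IJ}U.$$

**Definition 2** *A game is generic if no strategy has more pure best responses than the size of its support, and every $XZ^\top$ has distinct nonzero eigenvalues.*

In a generic game, the two supports of an equilibrium have the same size, and unused actions are strictly worse than used ones. Each face contains at most one equilibrium.

### 1.2 Nearly Zero-Sum Games

**Definition 3** *Let $M,H,H'$ be independent $n\times n$ matrices with independent standard Gaussian entries. The Gaussian game with noise $\varepsilon\ge0$ is*

$$A=\frac{M+\varepsilon H}{\sqrt{1+\varepsilon^2}},\qquad B=\frac{-M+\varepsilon H'}{\sqrt{1+\varepsilon^2}}.$$

The denominator only rescales time. This game is almost surely generic. The pairs $(A_{ij},-B_{ij})$ are standard Gaussian with correlation $\tau=1/(1+\varepsilon^2)$. We write

$$a=\frac{1+\tau}2,\qquad b=\frac{1-\tau}2,\qquad \sigma=\sqrt{1-\tau^2}=2\sqrt{ab}.$$

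The source of instability can be seen in Game 1, a perturbation of rock-paper-scissors.

**Game 1**

| | R | P | S |
|---|---|---|---|
| R | $0,\varepsilon$ | $-1,1$ | $1,-1$ |
| P | $1,-1$ | $0,\varepsilon$ | $-1,1$ |
| S | $-1,1$ | $1,-1$ | $0,\varepsilon$ |

Here $XZ^\top$ has eigenvalues $3\pm i\sqrt3\,\varepsilon$. At $\varepsilon=0$, IGA oscillates about the uniform equilibrium in two modes with the same frequency. Any $\varepsilon\neq0$ couples these modes and makes one of them grow. A large zero-sum game has many nearly equal frequencies, so it tolerates very little noise.

Our main theorem says that, uniformly for bounded $\varepsilon$, the Gaussian game has a stable equilibrium with probability $\exp(-\varepsilon^2n^2/16)+o(1)$.

## 2 Related Work

### 2.1 Stability of Learning

Near a mixed equilibrium of a bimatrix game, the spectrum of the linearized dynamics is symmetric about the origin. Hofbauer (1996) discusses this for the replicator dynamics. Flokas et al. (2020) show that mixed equilibria are never asymptotically stable under follow-the-regularized-leader. These facts leave room for the neutral stability of Definition 1.

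Galla and Farmer (2013) use methods of statistical physics to locate the onset of chaos for learning with memory loss in correlated Gaussian games. They hold the correlation fixed as $n$ grows, whereas our transition occurs when it is within $O(n^{-2})$ of $-1$. We know of no earlier determination of this window.

### 2.2 Random Games and Random Matrices

Rinott and Scarsini (2000) show that large games with negatively correlated Gaussian payoffs have no pure equilibrium with high probability. Berg (2000) counts mixed equilibria by the replica method. McLennan and Berg (2005) count them for independent payoffs by an integral over supports, as we do in Section 5.

For Gaussian zero-sum games, Jonasson (2004) shows that the mean support size is asymptotic to $n/2$, and Zhou (2026) studies its fluctuations. We use the following result of Cosson and Massoulié (2026, Section 3.1): *the value of the $n\times n$ standard Gaussian zero-sum game has mean zero and standard deviation $O(1/n)$.*

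The probability of a real spectrum was computed by Edelman (1997) for a Gaussian matrix, by Forrester and Nagao (2008) for a partly symmetric one, and by Forrester (2014) for independent products. Akemann, Phillips, and Sommers (2010) found the eigenvalue density of $XZ^\top$ for correlated $X,Z$; see also Byun and Noda (2025). Lemma 2 below rearranges their change of variables. Those results concern a fixed matrix. In a game, the relevant submatrix is selected by the equilibrium conditions from exponentially many candidates, and most of our work goes into controlling this selection.

## 3 Relating Stability to Constant Supports

The following lemma identifies the reach of the argument of Zinkevich et al. A face consisting of one point is given positive measure.

**Lemma 1** *In a generic game, the following are equivalent for a face $(I,J)$.*

1. *The points whose orbits stay in the face for all $t\ge0$ have positive measure in the face.*
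2. *The face contains a stable equilibrium.*
3. *The face contains an equilibrium, and every eigenvalue of $XZ^\top$ is positive.*

*If these hold, then every orbit starting close enough to the equilibrium has average strategies and rewards over $[0,T]$ within $O(1/T)$ of those of the equilibrium.*

Suppose that an orbit stays in the face. Average (1) over time, as Zinkevich et al. do. At any limit point $(\bar x,\bar y)$ of the averages, all actions in $I$ and $J$ are best responses. Genericity gives

$$|I|\le|\operatorname{supp}\bar y|\le|J|\le|\operatorname{supp}\bar x|\le|I|.$$

So the face contains an equilibrium $(x^*,y^*)$, and we may assume this in all three cases.

Inside the face, $\xi=U^\top(x-x^*)_I$ and $\zeta=U^\top(y-y^*)_J$ satisfy

$$\dot\xi=X\zeta,\qquad\dot\zeta=-Z^\top\xi. \tag{2}$$

The eigenvalues of this system are $\pm\sqrt{-\lambda}$, where $\lambda$ ranges over the eigenvalues of $XZ^\top$.

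In a small neighborhood of the equilibrium, each row outside $I$ earns at least some $\delta>0$ less than the mean of the rows in $I$. If such a row has positive probability, then $s$ is at least $\delta/n$ below that mean. Hence the probability outside $I$ decreases at rate at least $\delta/n$ whenever it is positive. The same holds for columns. An orbit starting at a small distance $\rho$ from the equilibrium therefore enters the face within time $O(\rho)$. It then follows (2) for as long as it stays in the neighborhood.

If some $\lambda$ is not positive, (2) has an eigenvalue with positive real part. Its bounded orbits lie in a proper subspace, so statements 1 and 2 fail. If every $\lambda$ is positive, (2) is diagonalizable with imaginary spectrum, so statements 1 and 2 hold.

In the latter case the integrals of $\xi$ and $\zeta$ are bounded, which gives the claim about strategies. The claim about rewards follows from $x^\top Ay=s+\frac{d}{dt}|x|^2/2$, since within the face $s$ is a fixed linear function of $y$. ■

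## 4 The Probability of a Positive Spectrum

Let $X,Z$ be $d\times d$ matrices whose pairs $(X_{ij},Z_{ij})$ are independent and standard Gaussian with correlation $\tau<1$. Let $\mathcal S$ be the event that $XZ^\top$ has distinct positive eigenvalues. We describe the law of $(X,Z)$ on $\mathcal S$ as a perturbation of a zero-sum game.

Write a standard Gaussian $d\times d$ matrix as $G=Q\operatorname{diag}(\sqrt{\mu_i})R^\top$. Here $Q,R$ are independent Haar orthogonal matrices, independent of $\mu_1>\dots>\mu_d$. Independently, let $h$ be a standard Gaussian vector, and let $N,N'$ be strictly upper triangular with standard Gaussian entries. Define

$$\begin{aligned}
\tilde X&=\sqrt a\,Q\Big[\operatorname{diag}\Big(\sqrt{\mu_i+bh_i^2}+\sqrt b\,h_i\Big)+2\sqrt b\,N\Big]R^\top,\\
\tilde Z&=\sqrt a\,Q\Big[\operatorname{diag}\Big(\sqrt{\mu_i+bh_i^2}-\sqrt b\,h_i\Big)+2\sqrt b\,N'^\top\Big]R^\top,\\
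\omega&=\prod_i(1+bh_i^2/\mu_i)^{-1/2}.
\end{aligned}$$

The eigenvalues of $\tilde X\tilde Z^\top$ are the $a\mu_i$. In particular, $\det\tilde X\det\tilde Z=a^d(\det G)^2$.

**Lemma 2** *For every measurable $f\ge0$,*

$$\mathbb E[f(X,Z)1_{\mathcal S}]=a^{d^2/2}\,\mathbb E[\omega f(\tilde X,\tilde Z)].$$

*In particular, $\Pr[\mathcal S]\le a^{d^2/2}$.*

On $\mathcal S$, the generalized Schur decomposition gives $X=QYR^\top$ and $Z^\top=RY'Q^\top$. Here $Y,Y'$ are upper triangular with positive diagonals, and the eigenvalues $\lambda_i=Y_{ii}Y'_{ii}$ are in decreasing order. The decomposition is unique up to $2^d$ choices of sign. Lebesgue measure becomes a constant times

$$\prod_{i<j}(\lambda_i-\lambda_j)\,dY\,dY'\,dQ\,dR$$

(Akemann et al., 2010; Forrester, 2014, equation (2.9)). The density of $(X,Z)$ is

$$(2\pi\sigma)^{-d^2}\exp\Big(-\frac{\|Y\|_F^2+\|Y'\|_F^2-2\tau\sum_i\lambda_i}{2\sigma^2}\Big).$$

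Up to a factor depending only on $d$, this is the density of independent $N(0,\sigma^2)$ off-diagonal entries and independent standard pairs $(Y_{ii},Y'_{ii})$ with correlation $\tau$.

For each diagonal pair, substitute $\sqrt a(\sqrt{\mu+bh^2}\pm\sqrt b\,h)$, with $\mu>0$ and $h\in\mathbb R$. The normalized sum and difference of the pair are independent standard Gaussians, equal to $\sqrt{\mu+bh^2}$ and $\sqrt a\,h$. Their density therefore becomes

$$\frac{\sqrt a}{4\pi}\,\frac{e^{-\mu/2}}{\sqrt\mu}\,e^{-h^2/2}\,(1+bh^2/\mu)^{-1/2}\,d\mu\,dh.$$

Also $\prod_{i<j}(\lambda_i-\lambda_j)=a^{d(d-1)/2}\prod_{i<j}(\mu_i-\mu_j)$. The squared singular values of $G$ have density proportional to $\prod_{i<j}(\mu_i-\mu_j)\prod_i\mu_i^{-1/2}e^{-\mu_i/2}$. This proves the identity up to a constant depending only on $d$. Taking $f=1$ and $\tau\to1$ shows that the constant is 1. ■

## 5 Counting Equilibria

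From now on $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ is the operator norm, and $\Phi$ is the standard normal distribution function. We use Gaussian concentration for Lipschitz functions. One consequence is that an $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$.

### 5.1 Coordinates on a Face

Fix a face with $|I|=|J|=k$. In the basis $(e,U)$, write

$$A_{IJ}=\begin{pmatrix}\alpha&p^\top\\q&X\end{pmatrix},\qquad -B_{IJ}=\begin{pmatrix}\beta&p'^\top\\q'&Z\end{pmatrix}.$$

The pairs of corresponding entries are again independent with correlation $\tau$. So we may write

$$\alpha,\beta=\sqrt a\,\gamma\pm\sqrt b\,\gamma',\qquad p=\tau p'+\sigma p'',\qquad q'=\tau q+\sigma q'',$$

where $\gamma,\gamma',p',p'',q,q''$ are independent and standard.

The only candidate for an equilibrium in the face is

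$$y=(e+Uw)/\sqrt k,\qquad x=(e+Uz)/\sqrt k,\qquad\text{where } Xw=-q,\quad Z^\top z=-p'.$$

It consists of probability vectors with the right supports when $w,z\in\Omega=\{w:e+Uw>0\}$. In that case $1+|w|^2=k|y|^2\le k$, and likewise for $z$. Its rewards are $v_A=(\alpha+p\cdot w)/k$ and $v_B=-(\beta+q'\cdot z)/k$. Put

$$\hat v_A=\frac{v_A}{|y|}=\frac{\alpha+p\cdot w}{\sqrt{k(1+|w|^2)}},\qquad \hat v_B=\frac{v_B}{|x|}=-\frac{\beta+q'\cdot z}{\sqrt{k(1+|z|^2)}}. \tag{3}$$

Given the entries in $I\times J$, no unused action is better with probability $\Phi(\hat v_A)^{n-k}\Phi(\hat v_B)^{n-k}$. Given $X$ and $Z$, the density of $(w,z)$ is

$$(2\pi)^{-d}|\det X\det Z|\,e^{-|Xw|^2/2-|Z^\top z|^2/2}.$$

For fixed $k,w,z$, define $V\in\mathbb R^{2d+2}$ and $F$ by

$$V=\big(Xw,\ \ Z^\top z,\ \ \alpha-\tau z^\top Zw+\sigma p''\!\cdot w,\ \ \beta-\tau z^\top Xw+\sigma q''\!\cdot z\big),$$

$$F(V)=e^{-(|V_1|^2+|V_2|^2)/2}\,\Phi\Big(\frac{V_3}{\sqrt{k(1+|w|^2)}}\Big)^{n-k}\Phi\Big(\frac{-V_4}{\sqrt{k(1+|z|^2)}}\Big)^{n-k}.$$

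Let $\mathcal P$ be any property of $(k,w,z,X,Z,\alpha,\beta)$. The expected number of equilibria with this property is

$$\sum_k\binom nk^2(2\pi)^{-d}\int_{\Omega^2}\mathbb E\big[|\det X\det Z|\,F(V)\,1_{\mathcal P}\big]\,dw\,dz. \tag{4}$$

### 5.2 The Zero-Sum Game

When $\varepsilon=0$, we have $X=Z=G$, and $V$ becomes

$$V^0=(Gw,\ G^\top z,\ \gamma-z^\top Gw,\ \gamma-z^\top Gw).$$

This game almost surely has exactly one equilibrium. So the law $\nu$ of $(k,w,z,G,\gamma)$ at that equilibrium has density

$$\binom nk^2(2\pi)^{-d}(\det G)^2F(V^0) \tag{5}$$

with respect to counting measure in $k$, Lebesgue measure on $\Omega^2$, and Gaussian measure in $(G,\gamma)$.

**Definition 4** *A profile is $\kappa$-spread if $|x|^2,|y|^2\le1/(\kappa n)$.*

This is a property of $(k,w,z)$. It implies $k\ge\kappa n$ and $|w|^2,|z|^2\le1/\kappa$.

**Lemma 3** *Under $\nu$, $k/n\to1/2$ in probability. For each fixed $\kappa$, the integral of $\|G^{-1}\|_F^2$ over the $\kappa$-spread profiles is $O(n)$.*

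The first claim is in line with Jonasson (2004) and Zhou (2026), and we include a short proof. Rotate $w$ and $z$ onto the first axis. The factor $e^{-|Gw|^2/2-|G^\top z|^2/2}$ then just reduces the variances in the first row and column of $G$. Independent centered entries with variances at most 1 give $\mathbb E\det^2\le d!$. So on $\Omega^2$ the density of $(w,z)$ in a fixed face is at most

$$(2\pi)^{-d}d!\,[(1+|w|^2)(1+|z|^2)]^{-(d-1)/2}\le k^2(2\pi)^{-d}d!\,[(1+|w|^2)(1+|z|^2)]^{-k/2}.$$

The integral of $(1+|w|^2)^{-k/2}$ over $\Omega$ is the area of the positive part of the unit sphere in $\mathbb R^k$, which is $2^{-d}\pi^{k/2}/\Gamma(k/2)$. By the duplication formula for $\Gamma$, we get $\Pr[w,z\in\Omega]\le Ck^34^{-k}$.

By Cosson and Massoulié's result, the value is at most $n^{-3/4}$ in absolute value with probability $1-o(1)$. Then $|\hat v_A|,|\hat v_B|\le n^{-1/4}$. The probability that this occurs with support size $k$ is at most

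$$Cn^3\binom nk^24^{-k}\Phi(n^{-1/4})^{2(n-k)}\le e^{o(n)}\Big[\binom nk2^{-n}\Big]^2.$$

The first claim follows from the binomial tail bound.

For the second claim, condition on $k,w,z,\gamma$. The density of $G$ is proportional to $(\det G)^2e^{-W}$, where $W=\|G\|_F^2/2-\log F(V^0)$. Since $-1\le(\log\Phi)''\le0$, the Hessian of $W$ is at most $C$ times the identity.

Fix all rows of $G$ except one, called $g$, and let $\ell$ be its vector of cofactors. Then $\det G=\ell\cdot g$, and the corresponding column of $G^{-1}$ is $\ell/\det G$. Let $\partial$ denote differentiation in $g$ along $\ell/|\ell|$. Integration by parts gives

$$|\ell|\int e^{-W}dg=\int(\ell\cdot g)(\partial W)e^{-W}dg,\qquad \int(\partial W)^2e^{-W}dg=\int(\partial^2W)e^{-W}dg.$$

By Cauchy–Schwarz, $|\ell|^2\int e^{-W}dg\le C\int(\det G)^2e^{-W}dg$. Thus each column of $G^{-1}$ has conditional mean square at most $C$. ■

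## 6 Stability of IGA in Gaussian Games

**Theorem 1** *Let $P(n,\varepsilon)$ be the probability that the $n\times n$ Gaussian game with noise $\varepsilon$ has an equilibrium that is stable under IGA. For every fixed $\varepsilon_0$,*

$$\lim_{n\to\infty}\ \sup_{0\le\varepsilon\le\varepsilon_0}\big|P(n,\varepsilon)-e^{-\varepsilon^2n^2/16}\big|=0.$$

The formula is what Lemma 2 suggests, since $d\approx n/2$ and $b\approx\varepsilon^2/2$. To justify it, we first show that all equilibria are spread when the noise is small. We then compare (4) with (5) point by point. A separate estimate covers large noise.

Let $\mathcal E$ be the event $\|A\|,\|B\|\le5\sqrt n$. It fails with probability at most $2e^{-9n/2}$.

**Lemma 4** *There are absolute constants $b_0,\kappa>0$ such that, uniformly for $b\le b_0$, every equilibrium is $\kappa$-spread with probability $1-o(1)$.*

Let $K_m$ be the set of unit vectors $u\in\mathbb R^n$ with $|u|_1\le\sqrt m$, and let $L_m=\log(en/m)$. The set $K_m$ lies in twice the convex hull of the unit vectors with at most $m$ nonzero entries (Plan & Vershynin, 2013). Also $mL_m\ge\log(en)$ for $1\le m\le n$.

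Write $A+B=2\sqrt b\,D$, with $D$ standard Gaussian. There are at most $e^{2mL_m}$ submatrices of size $m\times m$. Each has norm above $5\sqrt{mL_m}$ with probability at most $e^{-9mL_m/2}$. So with probability $1-o(1)$,

$$u^\top Du'\le20\sqrt{mL_m}\qquad\text{for all $m$ and all }u,u'\in K_m. \tag{6}$$

Next we use the inequality of Gordon (1985). For compact sets $K,K'$ of unit vectors and a standard Gaussian vector $g$, it states that

$$\mathbb E\min_{u\in K}\max_{u'\in K'}u'^\top Au\ge\mathbb E\max_{u'\in K'}g\cdot u'-\mathbb E\max_{u\in K}g\cdot u.$$

Take $K=K_m$, so that the last expectation is at most $C\sqrt{mL_m}$. Let $K'$ consist of the normalized indicator vectors of sets of size $jm\le n/2$. Splitting the coordinates into $jm$ groups shows that the first expectation on the right is at least $c\sqrt{jmL_{jm}}$. For a large constant $j$, a small constant $\theta\in(0,1)$, and $m\le\theta n$, the difference is at least $4\sqrt{mL_m}$.

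The min–max is a 1-Lipschitz function of $A$, so it is at least $\sqrt{mL_m}$ except with probability $e^{-9mL_m/2}$. Put $c_1=j^{-1/2}$. With probability $1-o(1)$,

$$\max_i(Au)_i,\ \max_i(B^\top u)_i\ \ge\ c_1\sqrt{L_m}\qquad\text{for all }m\le\theta n,\ u\in K_m. \tag{7}$$

Choose $b_0$ with $60\sqrt{b_0\log(e/\theta)}\le c_1/2$, and assume (6), (7), and $\mathcal E$. Let $(x,y)$ be an equilibrium, say with $|x|\le|y|$, and put $m=\lceil|x|^{-2}\rceil\le2|x|^{-2}$. Both $x/|x|$ and $y/|y|$ lie in $K_m$. So (6) gives

$$v_A+v_B\le60\sqrt{bL_m}\,|y|.$$

If $m\le\theta n$, then (7) gives $v_A\ge c_1\sqrt{L_m}|y|$ and $v_B>0$, a contradiction. Hence $|x|^2\le2/(\theta n)$ and $v_A+v_B\le c_1|y|/2$.

If $\lceil|y|^{-2}\rceil>\theta n$, then also $|y|^2\le2/(\theta n)$. Otherwise (7) gives $v_A\ge c_1|y|$. The column player can play uniformly, so $v_B\ge-\|B\||x|/\sqrt n\ge-5|x|$. It follows that $|y|\le10|x|/c_1$. ■

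Fix these constants. Let $\mathcal N$ be the number of $\kappa$-spread equilibria, and let $\mathcal N_s$ be the number of them that are stable. Let $\mathcal G$ be the set of $(k,w,z,G,\gamma)$ that are $\kappa$-spread and satisfy $\|G\|,|\gamma|\le8\sqrt n$. Lemma 4 with $\varepsilon=0$ shows that $\nu(\mathcal G)\to1$.

**Lemma 5** *There is an absolute constant $C$ such that, with $\eta=C(bn+\sqrt{bn})$, uniformly for $0<b\le b_0$,*

$$\mathbb E\mathcal N\le e^\eta+o(1), \tag{8}$$

$$e^{-\eta}\int_{\mathcal G}a^{d^2/2}e^{-b\|G^{-1}\|_F^2/2}\,d\nu\ \le\ \mathbb E\mathcal N_s\ \le\ e^\eta\int_{\mathcal G}a^{d^2/2}\,d\nu+o(1). \tag{9}$$

Fix a point of $\mathcal G$. The function $\log F$ is concave with Hessian at least $-C$ times the identity, and $|\nabla\log F(V)|\le C(\sqrt n+|V|)$. Since $|V^0|\le C\sqrt n$, the gradient $u=\nabla\log F(V^0)$ has $|u|\le C\sqrt n$. For every $\Delta$,

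$$u\cdot\Delta-C|\Delta|^2\le\log\frac{F(V^0+\Delta)}{F(V^0)}\le u\cdot\Delta. \tag{10}$$

Substitute $\tilde X,\tilde Z$ for $X,Z$ in $V$. Condition on $Q,\mu,R,\gamma$, and write $\mathbb E'$ for the remaining expectation. Then $V-V^0=\Delta_1+\Delta_2+\Delta_3$, where the three terms are as follows.

- $\Delta_1$ comes from the factors $\sqrt a$ and $\tau$ that multiply $G$ and $\gamma$. It is not random, and $|\Delta_1|\le Cb\sqrt n$.
- $\Delta_2$ collects the terms linear in $h,N,N',\gamma',p'',q''$. These have coefficients $O(\sqrt b)$, and $|w|,|z|\le C$. So $\Delta_2$ is centered Gaussian, with covariance at most $Cb$ times the identity.
- $\Delta_3=\sum_i\delta_i\theta_i$, where $\delta_i=\sqrt{\mu_i+bh_i^2}-\sqrt{\mu_i}\in[0,\sqrt b|h_i|]$. With $Q_i,R_i$ the columns of $Q,R$, and with $w_i=R_i\cdot w$ and $z_i=Q_i\cdot z$,
$$\theta_i=\sqrt a\,(w_iQ_i,\ z_iR_i,\ -\tau z_iw_i,\ -\tau z_iw_i).$$

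By orthogonality and Cauchy–Schwarz, $\sum_i|u\cdot\theta_i|\le C|u|$ and $|\Delta_3|^2\le C\sum_i\delta_i^2(w_i^2+z_i^2)$. Thus $\mathbb E'|V-V^0|^2\le Cbn$. Also $|u\cdot\Delta_3|\le\sum_it_i|h_i|$, for numbers $t_i\ge0$ with sum $t\le C\sqrt{bn}$. By convexity,

$$\mathbb E'e^{2u\cdot\Delta_3}\le\mathbb Ee^{2t|h_1|}\le e^{2t^2+2t}.$$

Moreover, $|u\cdot\Delta_1|\le Cbn$ and $\mathbb E'e^{2u\cdot\Delta_2}\le e^{Cbn}$. The upper bound in (10) and Cauchy–Schwarz now give

$$\mathbb E'F(V)\le e^\eta F(V^0). \tag{11}$$

We also have $\mathbb E'\log\omega\ge-\frac b2\sum_i\mu_i^{-1}=-\frac b2\|G^{-1}\|_F^2$. The lower bound in (10) and Jensen's inequality give

$$\mathbb E'[\omega F(V)]\ge e^{-\eta}e^{-b\|G^{-1}\|_F^2/2}F(V^0). \tag{12}$$

By Lemma 1, $\mathbb E\mathcal N_s$ is (4) with $\mathcal P$ the property of being $\kappa$-spread and satisfying $\mathcal S$. Apply Lemma 2, which replaces the determinants by $a^d(\det G)^2$. Restrict to $\mathcal G$, use (12), and compare with (5). After absorbing $a^d\ge e^{-2bn}$ into $e^{-\eta}$, this gives the lower bound in (9).

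For the upper bounds, a generic game has at most $4^n$ equilibria, so the complement of $\mathcal E$ contributes $o(1)$. We may therefore add the condition $\|X\|,\|Z\|,|\alpha|,|\beta|\le5\sqrt n$ to $\mathcal P$. After applying Lemma 2, this condition implies $a\|G\|^2\le\|\tilde X\|\|\tilde Z\|\le25n$ and $a\gamma^2\le25n$. Since $a\ge1/2$, the point lies in $\mathcal G$. Now (11) and $a^d\omega\le1$ give the upper bound in (9).

For (8), use $|\det X\det Z|\le\frac12(\det X)^2+\frac12(\det Z)^2$ in (4). For the first term, take $G=X$ and write $Z=\tau G+\sigma G'$, with $G'$ an independent standard Gaussian matrix. Then $V-V^0=\Delta_1+\Delta_2$, with the same bounds as before, so (11) holds again. This term contributes at most $\frac12e^\eta\nu(\mathcal G)$. The second term is treated in the same way with $G=Z$. ■

**Lemma 6** *Uniformly for $b\ge b_0$ and $\varepsilon\le\varepsilon_0$, the expected number of stable equilibria tends to zero.*

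Put $\Psi(v)=\binom nk\Phi(v)^{n-k}\le n^k$. The expected number with support size $k$ is

$$E_k=\mathbb E\big[1_{\mathcal S}1_{w,z\in\Omega}\Psi(\hat v_A)\Psi(\hat v_B)\big].$$

Lemma 2 gives $E_k\le n^{2k}e^{-b_0d^2/2}$, which is at most $n^{-2}$ for $k>C\log n$. So assume $k\le C\log n$. If either $\hat v_A$ or $\hat v_B$ is at most $\sqrt{\log n}$, then $\Psi(\hat v_A)\Psi(\hat v_B)\le e^{-n^{1/3}}$ for large $n$. So assume that both are larger.

The variable

$$\chi^2=(\alpha^2+\beta^2-2\tau\alpha\beta)/\sigma^2+|p|^2+|q'|^2$$

is chi-square with $2k$ degrees of freedom and is independent of $(X,Z)$. Multiply the two equations in (3) by $\sqrt k\,\hat v_A$ and $\sqrt k\,\hat v_B$, add them, and apply Cauchy–Schwarz for the quadratic form $\chi^2$. Since $1+|w|^2,1+|z|^2\le k$, we obtain

$$\sqrt k\,(\hat v_A^2+\hat v_B^2)\le\chi\,\big(\hat v_A^2+\hat v_B^2-2\tau\hat v_A\hat v_B/k\big)^{1/2}.$$

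It follows that $\chi^2\ge k(\hat v_A^2+\hat v_B^2)+2\tau\hat v_A\hat v_B$.

A binomial probability is at most 1, so $\Psi(v)\le(1-\Phi(v))^{-k}\le(Cv)^ke^{kv^2/2}$ for $v\ge1$. Therefore

$$\Psi(\hat v_A)\Psi(\hat v_B)\le\min\big\{n^{2k},\ (C\chi^2)^ke^{\chi^2/2}n^{-\tau}\big\}.$$

Integrate the second bound against the chi-square density over $\chi^2\le\log^3n$. On the remaining range use the first bound, together with $\Pr[\chi^2>\log^3n]\le2^ke^{-(\log^3n)/4}$. By independence,

$$E_k\le e^{-b_0d^2/2}(C\log n)^{6k}n^{-\tau}+O(n^{-2}).$$

Hence $\sum_kE_k\le n^{-\tau}e^{O((\log\log n)^2)}+o(1)$. This tends to zero because $\tau\ge1/(1+\varepsilon_0^2)$. ■

**Proof of Theorem 1:**

When $\varepsilon=0$, the matrix $XX^\top$ is positive definite, so $P(n,0)=1$. For $\varepsilon>0$, by passing to subsequences it suffices to treat three cases.

If $b\ge b_0$, then both quantities in the theorem tend to zero, by Lemma 6.

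If $b\le b_0$ and $bn^2\to\infty$, then $e^{-\varepsilon^2n^2/16}\to0$, since $\varepsilon^2\ge2b$. Also $\eta=o(bn^2)$. Lemma 4 and (9) give

$$P(n,\varepsilon)\le\mathbb E\mathcal N_s+o(1)\le e^{\eta-b(\kappa n-1)^2/2}+o(1)\to0.$$

Finally, suppose that $bn^2\to\lambda<\infty$. Then $\varepsilon^2n^2/16\to\lambda/8$ and $\eta\to0$. By Lemma 3 and $\nu(\mathcal G)\to1$, we have $a^{d^2/2}\to e^{-\lambda/8}$ and $b\|G^{-1}\|_F^2\to0$ in $\nu$-probability. So (9) gives $\mathbb E\mathcal N_s\to e^{-\lambda/8}$.

An equilibrium always exists, so Lemma 4 gives $\Pr[\mathcal N\ge1]\to1$. By (8),

$$\mathbb E(\mathcal N-1)_+=\mathbb E\mathcal N-\Pr[\mathcal N\ge1]\to0. \tag{13}$$

Since

$$\mathbb E\mathcal N_s-\mathbb E(\mathcal N-1)_+\le P(n,\varepsilon)\le\mathbb E\mathcal N_s+o(1),$$

we conclude that $P(n,\varepsilon)\to e^{-\lambda/8}$. ■

## 7 Unique but Unstable Equilibria

The loss of stability is not caused by the appearance of new equilibria.

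**Theorem 2** *If $\varepsilon\sqrt n\to0$, then with probability $1-o(1)$ the Gaussian game has exactly one Nash equilibrium. If also $\varepsilon n\to\infty$, then with probability $1-o(1)$ that equilibrium is unstable, and in every face almost every point has an IGA orbit that leaves the face.*

The case $\varepsilon=0$ is known, and otherwise the proof of (13) needs only $bn\to0$. Together with Lemma 4, it gives uniqueness. The second claim follows from Theorem 1 and Lemma 1. ■

## 8 Future Work

Three questions remain. First, we do not know whether the average strategies converge to equilibrium once stability is lost. By Lemma 1, a general proof that they do would have to handle orbits whose supports change.

Second, our statements about almost every point are made within each face. Orbits of IGA can merge at the boundary. So we have not excluded that a set of positive measure, after changing supports, lands exactly among the bounded orbits of an unstable equilibrium.

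Third, Lemma 2 relies on Gaussian payoffs. We expect the same law for other light-tailed distributions, but have not proved it.

## 9 Conclusion

The self-play theorem of Zinkevich et al. extends from completely mixed play to play with any fixed supports. In a generic game, the extension applies to a set of positive measure in some face exactly when there is a stable equilibrium. For Gaussian games with bounded noise $\varepsilon$, this has probability $\exp(-\varepsilon^2n^2/16)+o(1)$. Thus noise much smaller than $1/n$ leaves the theorem in force near the equilibrium, while noise much larger than $1/n$ confines its hypothesis to a null set in every face.

## Bibliography

Akemann, G., Phillips, M. J., and Sommers, H.-J. (2010). The chiral Gaussian two-matrix ensemble of real asymmetric matrices. *Journal of Physics A* 43, 085211.

Berg, J. (2000). Statistical mechanics of random two-player games. *Physical Review E* 61, 2327.

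Byun, S.-S. and Noda, K. (2025). Real eigenvalues of asymmetric Wishart matrices: expected number, global density and integrable structure. arXiv:2503.14942.

Cosson, R. and Massoulié, L. (2026). The value of random zero-sum games. arXiv:2601.07759.

Dupuis, P. and Nagurney, A. (1993). Dynamical systems and variational inequalities. *Annals of Operations Research* 44, 7–42.

Edelman, A. (1997). The probability that a random real Gaussian matrix has k real eigenvalues, related distributions, and the circular law. *Journal of Multivariate Analysis* 60, 203–232.

Flokas, L., Vlatakis-Gkaragkounis, E.-V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514.

Forrester, P. J. (2014). Probability of all eigenvalues real for products of standard Gaussian matrices. *Journal of Physics A* 47, 065202.

Forrester, P. J. and Nagao, T. (2008). Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble. *Journal of Physics A* 41, 375003.

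Galla, T. and Farmer, J. D. (2013). Complex dynamics in learning complicated games. *Proceedings of the National Academy of Sciences* 110, 1232–1236.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

Hofbauer, J. (1996). Evolutionary dynamics for bimatrix games: a Hamiltonian system? *Journal of Mathematical Biology* 34, 675–688.

Jonasson, J. (2004). On the optimal strategy in a random game. *Electronic Communications in Probability* 9, 132–139.

McLennan, A. and Berg, J. (2005). Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior* 51, 264–295.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66, 1275–1297.

Rinott, Y. and Scarsini, M. (2000). On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior* 33, 274–293.

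Singh, S., Kearns, M., and Mansour, Y. (2000). Nash convergence of gradient dynamics in general-sum games. In *Uncertainty in Artificial Intelligence*.

Zhou, H. (2026). Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

Zinkevich, M., Riley, P., Bowling, M., and Blum, A. (n.d.). Marginal best response, Nash equilibria, and iterated gradient ascent. Manuscript, Carnegie Mellon University.
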